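# How Long Must a Run-To-Completion Controller Run?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A run-to-completion (RTC) controller may keep its environment waiting for any finite number of steps. An implementation needs to know how many. We answer this question for plants with $N$ fully observed states. A goal speaks about states and actions. It consists of an invariant, $k$ urgent responses to environment events, $h$ urgent responses that the controller may also trigger, and a Boolean combination of recurrence properties. Let $r$ be the greatest number of times this combination can turn from false to true as more events recur. For every $k$, every $h$ and every satisfiable combination, the worst-case wait under the best controller is $2^h(k+r+1)N-O(1)$. For deterministic plants it is $(h+k+1+\min(r,1))N-O(1)$. We also show that RTC control is equivalent to control with hardcoded caps, linear in $N$, on the turns of both sides.

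## I. Introduction

In supervisory control [2], the environment wins every race against the controller. Abd Alrahman, Braberman, D'Ippolito, Piterman and Uchitel [1] proposed *run-to-completion* (RTC) control as a less adversarial model. An RTC controller may block the environment while it performs a sequence of actions, provided that it does not do so forever. The modeller therefore need not fix a number of steps per reaction.

That number returns when the controller is deployed. Blocking the environment means masking interrupts or finishing before the next stimulus arrives, and either is possible only for a limited time. We therefore ask: *if an RTC problem has a solution, how long may the best solution have to block the environment?*

The general bound available so far comes from memory. A controller cannot repeat a configuration while blocking, so the wait is at most the number $N$ of plant states times the size of its memory. Even with the optimal memory bounds of [3], this factor grows with the number of guarantees of a GR(1) goal, and is at least $p!$ for a Streett goal with $p$ pairs.

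We show that the true factor is governed by a different parameter, the *rise* of the liveness goal. We determine the factor exactly for every Boolean combination of recurrence properties, together with any number of the urgent responses of [1]. We assume that the controller observes the plant state, that this state records the fluents used in the goal, and that responses are controllable actions. Some cases follow, each tight up to an additive term independent of $N$.

| Goal | Deterministic plants | All plants |
|---|---|---|
| Invariant or persistence | $N$ | $N$ |
| GR(1), any positive number of guarantees | $2N$ | $2N$ |
| Streett or Rabin, $p\ge1$ pairs | $2N$ | $(p+1)N$ |
| GR(1) and $k$ responses to environment events | $(k+2)N$ | $(k+2)N$ |
| GR(1) and $h$ responses with arbitrary triggers | $(h+2)N$ | $2^{h+1}N$ |

The general upper bound rests on a theorem about games on graphs. A player who wins the conjunction of a Muller condition of rise $r$ and a Büchi condition can win while traversing at most $r+1$ simple paths between Büchi visits.

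Sect. II gives the background and Sect. III a motivating example. Sect. IV defines the problem, and Sect. V returns to the example. Sect. VI presents the results, and Sect. VII discusses open questions and related work. The longer proofs are in the Appendix.

## II. Background

### A. Plants and predicates

A *plant* is a finite transition system $E=(S,A,\Delta,s_0)$. Its actions are partitioned into uncontrollable and controllable ones, $A=U\uplus C$. We write $U(s)$ and $C(s)$ for those enabled in $s$. A *step* is a pair $(s,\ell)$ with $\ell$ enabled in $s$. The plant is *deterministic* if every step has exactly one successor state.

A *predicate* is a set of steps. It holds at position $i$ of an execution $s_0,\ell_0,s_1,\dots$ if it contains $(s_i,\ell_i)$. We use linear temporal logic over predicates, with $\mathsf W$ for weak until. Boolean combinations of the fluents of [1] are predicates once the plant state records the values of the fluents. Our lower bounds use only predicates that depend on the action alone.

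### B. RTC control

A *controller* $M$ is a finite-state machine that reads the execution so far and outputs a set of actions, its *menu*. The environment then picks an action from the menu and a successor state.

**Definition II.1 (Legality).** $M$ is *legal* if, after each finite execution that it allows, ending in a state $s$, the menu

- is a nonempty subset of $U(s)\cup C(s)$;
- contains all of $U(s)$ or none of it;
- contains all of $U(s)$ if the last action was uncontrollable.

Let $c$ and $u$ hold at controllable and uncontrollable steps, respectively. Let $pass_E$ hold when $U(s)=\emptyset$, and $pass_M$ when the menu has no controllable action. Put
$$\psi_c=\Box\Diamond(u\vee pass_E),\qquad \psi_e=\Box\Diamond(c\vee pass_M).$$

**Definition II.2 (RTC control).** A *solution* for $(E,\varphi)$ is a legal controller all of whose executions satisfy $\psi_c\wedge(\psi_e\to\varphi)$.

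For deterministic plants the actions reveal the state, and this is the problem of [1], with deadlock freedom included in legality. For nondeterministic plants, observation of the state is our assumption. Sect. VII shows why it matters.

We also use the urgent response schema of [1]:
$$\mathrm{UrgRsp}(\alpha,\beta)=\Box\big(\alpha\to(\neg c\ \mathsf W\ (c\ \mathsf W\ \beta))\big).$$

### C. Games

An *arena* is a finite directed graph without dead ends. Each vertex belongs to Eve or to Adam and carries a set of colours. Let $\mathcal F$ be a family of colour sets and $B$ a set of vertices. Eve wins a play of the game $(\mathcal F,B)$ if it visits $B$ infinitely often and its set of recurring colours is in $\mathcal F$. Such games are determined, and the winner has a finite-state winning strategy [4], [5].

We use the following standard facts [4]. A player's *attractor* to $T$ is the set of vertices from which that player can force a visit to $T$. A positional strategy does so without repeating a vertex. The complement of the attractor is a *trap* for that player: a subarena that none of the player's own moves leaves. If Eve wins everywhere in an arena, she wins everywhere in each subarena that is a trap for her. Her winning region is a trap for Adam, within which she wins everywhere.

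## III. Motivating Example

Consider a vehicle with $m$ instruments on a shared bus. After each clock tick the controller opens the bus, sends commands, and closes it. Each command, including the closing one, takes $n$ steps. An interrupt would corrupt the open bus, so the environment must be blocked throughout. Every instrument must be serviced infinitely often.

Treating $\psi_c$ as one more guarantee and visiting the guarantees cyclically gives a controller that services all the instruments and then closes the bus. It blocks for $(m+1)n$ steps. Servicing one instrument per tick is equally correct and blocks for $2n$ steps.

This suggests that liveness obligations can always be spread over many short reactions. To test the suggestion, let closing be unreliable. There are now three closing commands: $\mathsf{quick}$, $\mathsf{careful}$ and $\mathsf{forced}$. The first two may fail and leave the bus open, while the third always succeeds. Repeated use of a stronger command must be justified:
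$$(\Box\Diamond\mathsf{careful}\to\Box\Diamond\mathsf{quickFailed})\wedge(\Box\Diamond\mathsf{forced}\to\Box\Diamond\mathsf{carefulFailed}).\tag{1}$$
No finite execution violates (1). Yet we shall see that its cost cannot be spread out.

## IV. Problem Statement

**Definition IV.1 (Delay).** A step $(s,\ell)$ is *blocking* if $\ell\in C$ and $U(s)\ne\emptyset$. The *delay* of a controller is the supremum of the number of consecutive blocking steps in its executions.

The blocking steps are exactly those that falsify $u\vee pass_E$. Delay thus measures the wait that $\psi_c$ requires to be finite.

**Definition IV.2 (Shape).** Let $k,h\ge0$, and let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,d\}$. A goal of *shape* $(k,h,\mathcal F)$ is a formula
$$\Box\rho\ \wedge\ \bigwedge_{j=1}^{k+h}\mathrm{UrgRsp}(\alpha_j,\beta_j)\ \wedge\ \bigvee_{X\in\mathcal F}\Big(\bigwedge_{i\in X}\Box\Diamond p_i\wedge\bigwedge_{i\notin X}\neg\Box\Diamond p_i\Big),$$
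where $\rho,\alpha_j,\beta_j,p_i$ are predicates. Each response $\beta_j$ contains only controllable steps. For $j\le k$ the trigger $\alpha_j$ contains only uncontrollable steps, and obligation $j$ is *external*. The other $h$ triggers are unrestricted, and their obligations are *cascading*.

The *colours* of a step are the indices $i$ for which it lies in $p_i$. The last conjunct says that the set of recurring colours is in $\mathcal F$. Cascading obligations model a reaction that propagates among components.

**Definition IV.3 (Rise).** The *rise* of $\mathcal F$ is the largest $r\ge 0$ for which there are colour sets
$$Y_1\subset X_1\subset\dots\subset Y_r\subset X_r\qquad\text{with all } Y_i\notin\mathcal F\text{ and all }X_i\in\mathcal F.\tag{2}$$

Such chains are a classical measure of Boolean functions [6] and of $\omega$-regular languages [7]. The rise is $0$ exactly when $\mathcal F$ is closed under subsets. A GR(1) condition with at least one guarantee has rise $1$, because the only accepting superset of a rejecting set is the full set. Streett and Rabin conditions with $p$ pairs of distinct colours have rise $p$.

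Fix a shape. Let $\delta(N)$ be the least number such that every solvable problem of that shape, on a plant with at most $N$ states, has a solution with delay at most $\delta(N)$. Define $\delta_{\det}(N)$ likewise for deterministic plants. Our problem is to determine these two functions.

## V. Example Revisited

Goal (1) has rise $2$. It is met by trying $\mathsf{quick}$, then $\mathsf{careful}$, then $\mathsf{forced}$, which takes up to three commands.

Two closing commands per tick do not suffice. A controller with that limit must use $\mathsf{forced}$ after any failure. Let the environment make $\mathsf{quick}$ always fail and $\mathsf{careful}$ always succeed. By the second conjunct of (1), $\mathsf{forced}$ is used only finitely often, and hence so is $\mathsf{quick}$. Then $\mathsf{careful}$ recurs, and the first conjunct fails.

Now require (1) together with the $m$ recurring services and $k$ urgent services at every tick. The rise becomes $3$. The results below give a solution with delay at most $(k+4)N$, however large $m$ is.

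## VI. Analysis

For a shape $(k,h,\mathcal F)$ in which $\mathcal F$ has rise $r$, put
$$\kappa=2^h(k+r+1),\qquad \kappa_{\det}=h+k+1+\min(r,1).$$

**Theorem VI.1 (Worst-case delay).** For every shape,
$$\kappa\,(N-2\kappa-1)\le\delta(N)\le\kappa N,\qquad \kappa_{\det}(N-3)\le\delta_{\det}(N)\le\kappa_{\det}N .$$

The proof is in the Appendix. Its main ingredient is the next theorem.

Call a sequence of vertices *$m$-simple* if it is a concatenation of at most $m$ sequences, none of which repeats a vertex. A *stretch* is a finite infix of a play that contains no vertex of $B$.

**Theorem VI.2 (Simple stretches).** Let $\mathcal F$ have rise $r$. In every game $(\mathcal F,B)$, Eve has a strategy that wins from her whole winning region and under which every stretch of a play from that region is $(r+1)$-simple.

*Proof.* Infixes of $m$-simple sequences are $m$-simple. We also use the following observation.

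(∗) If $w$ is $m$-simple with $m\ge1$, and $w'$ is $1$-simple and shares no vertex with $w$, then $ww'$ is $m$-simple.

For a colour set $X$, let $r(X)$ be the rise computed using only subsets of $X$. We prove the following by induction on $|X|$: if all colours of an arena $H$ lie in $X$ and Eve wins everywhere in $H$, then she does so with $(r(X)+1)$-simple stretches. Applying this to her winning region proves the theorem.

We use Zielonka's decomposition of $H$ [4], but change the moments at which Eve heads for $B$. Note that in any arena where she wins everywhere, her attractor to $B$ is the whole arena.

**Case 1: $X\in\mathcal F$.** If all subsets of $X$ are in $\mathcal F$, the attractor strategy to $B$ wins with $1$-simple stretches.

Otherwise, let $Y_1,\dots,Y_t$ be the maximal subsets of $X$ outside $\mathcal F$. A chain (2) inside $Y_j$ can be extended by $Y_j\subset X$, so $r(Y_j)+1\le r(X)$. Let $T_j$ be the set of vertices with a colour outside $Y_j$, and let $H_j$ be the complement of Eve's attractor to $T_j$. She wins everywhere in $H_j$. By induction she has a winning strategy $\sigma_j$ there whose stretches are $r(X)$-simple.

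Eve plays in phases, cycling through $j=1,\dots,t$. Phase $j$ has three parts:

1. While the play is in $H_j$, she follows $\sigma_j$, started afresh.
2. Once it is outside $H_j$, she attracts it to $T_j$.
3. From there she attracts it to $B$.

The next phase begins at the following vertex.

If some phase never ends, the play eventually follows $\sigma_j$ in $H_j$, and Eve wins. Otherwise $B$ recurs and the set of recurring colours is contained in no $Y_j$, so again she wins.

Every completed phase ends in $B$, so a stretch lies within one phase. Its portion in part 1 is $r(X)$-simple. Its portion in part 2 is $1$-simple and avoids $H_j$, so by (∗) the two together are $r(X)$-simple. Part 3 adds one more sequence without repetition.

**Case 2: $X\notin\mathcal F$.** Let $H'$ be any nonempty arena with colours in $X$ in which Eve wins everywhere. Then $X\neq\emptyset$. We claim that $H'$ contains a nonempty trap $D$ for Adam that omits some colour of $X$ and within which Eve wins everywhere.

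For $x\in X$, let $H'_x$ be the complement of Adam's attractor to the vertices with colour $x$. Suppose that Adam wins everywhere in every $H'_x$. He can then cycle through the colours $x$, playing his winning strategy while the play is in $H'_x$ and forcing a visit to $x$ once it is outside. Either the play stays in one $H'_x$, or its set of recurring colours is $X$. He wins in both cases, a contradiction. So Eve's winning region in some $H'_x$ is nonempty, and it serves as $D$.

Put $Z_0=\emptyset$. While $Z_{i-1}\neq H$, apply the claim to $H\setminus Z_{i-1}$, which is a trap for Eve, to obtain $D_i$. Let $Z_i$ be her attractor to $Z_{i-1}\cup D_i$, and put $R_i=Z_i\setminus(Z_{i-1}\cup D_i)$. This partitions $H$ into layers, which we order as $D_1<R_1<D_2<R_2<\cdots$. Adam can leave $D_i$ only for a lower layer. By induction, Eve has a winning strategy $\sigma_i$ in $D_i$ with $(r(X)+1)$-simple stretches.

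Let $\tau$ be the positional strategy that attracts to $Z_{i-1}\cup D_i$ on $R_i$, and on $D_i$ stays in $D_i$ and attracts to $B$. Under $\tau$ the layer never increases. Within a layer, the attractor distance decreases along a stretch. Hence stretches under $\tau$ are $1$-simple.

Eve starts with $\tau$. When $\tau$ reaches a vertex of $B\cap D_i$, she starts $\sigma_i$ afresh. She follows it until the play leaves $D_i$, and then returns to $\tau$.

The layer of the play eventually stabilises, necessarily at some $D_i$. There $\tau$ reaches $B$, so the play eventually follows $\sigma_i$ and Eve wins.

She switches to a strategy $\sigma_i$ only at vertices of $B$. A stretch therefore consists of a portion under one $\sigma_i$ followed by a portion under $\tau$, either of which may be empty. If both are present, the second lies in layers below $D_i$. By (∗) the stretch is $(r(X)+1)$-simple. ∎

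We next compare RTC control with the hardcoded scheduling that it was designed to replace. A *$(K,L)$-solution* is a legal controller with delay at most $K$ that ensures $\varphi$ on every execution in which $c\vee pass_M$ never fails at $L+1$ consecutive positions. Such a controller must be faster than an RTC solution, but it may rely on a cap on the environment.

**Theorem VI.3 (Cut-off).** Let $E$ have $N$ states and let $\varphi$ have shape $(k,h,\mathcal F)$. Let $L\ge(h+k+2)N$ and $K\ge\kappa N$; if $E$ is deterministic, $K\ge\kappa_{\det}N$ suffices. Then $(E,\varphi)$ has an RTC solution if and only if it has a $(K,L)$-solution.

Caps of this size thus neither destroy solvability nor create it. The proof is in the Appendix.

**Corollary VI.1.** Let $\varphi$ be recognised by a complete deterministic automaton over steps, with $q$ states, coloured transitions and an acceptance family of rise $r$. If $E$ has $N$ states and $(E,\varphi)$ has a solution, then it has one with delay at most $(r+1)qN$. If $E$ is deterministic, it has one with delay at most $2qN$.

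*Proof.* The product of $E$ and the automaton has the same executions and blocking steps as $E$, and a controller can track the automaton. On the product, the goal has a shape with $k=h=0$. Apply Theorem VI.1. ∎

**Corollary VI.2.** Fix $k$ and $h$. For an explicitly given plant and a goal of shape $(k,h,\mathcal F)$, with $\mathcal F$ given by a Boolean formula, the least delay of a solution is computable in polynomial space.

*Proof.* Since $r\le d$, it suffices to test the delays $K\le2^h(k+d+1)N$. By Lemma VIII.1, each test amounts to solving the game $G$ of the Appendix, extended with a counter up to $K$. That arena has polynomial size. Games whose condition is a Boolean formula over recurring colours are solvable in polynomial space [8]. ∎

## VII. Concluding Remarks and Future Directions

We have determined, up to an additive constant for each shape of goal, how long an RTC controller may have to block its environment. In deterministic plants, liveness costs at most one extra pass through the state space, and each urgent response costs one more. Nondeterminism makes every unit of rise cost a pass, and makes every cascading obligation double the total.

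Observation of the state is essential for nondeterministic plants. To see this, we borrow a construction from the study of synchronising words [15]. List the $\lfloor n/2\rfloor$-element subsets of $n$ states as $Q_1,\dots,Q_t$. Let the controllable action $a_j$ be enabled exactly on $Q_j$ and lead to every state of $Q_{j+1}$. Use these states in place of the corridor of Appendix C, entering at any state of $Q_1$ and returning home by $a_t$. A legal controller that sees only actions must play $a_1,\dots,a_t$. Its delay is $\binom n{\lfloor n/2\rfloor}$, even for the goal *true*.

Two questions remain open here. For arbitrary temporal goals, Corollary VI.1 gives only an upper bound, and we do not know whether the exact factor is computable from the goal. We also have not studied the trade-off between the delay of a controller and its size.

### A. Related works

RTC control and urgent responses are due to [1], which studies solvability and does not consider delay. Our game $G$, and the translation of its strategies into controllers, adapt the yield construction of that paper.

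Dziembowski, Jurdziński and Walukiewicz [3] determine the worst-case *memory* required by each Muller condition. Theorems VI.1 and VI.2 give a counterpart for *time*. For parity conditions, a small monitor for the conjunction with a Büchi condition, such as that of [9], already gives an upper bound of the right order. The improvement over memory bounds is largest for conjunctions: the factor drops from linear in the number of guarantees to $2$ for GR(1), and from factorial to $p+1$ for Streett conditions.

Murano, Rubin and Zimmermann [10] optimise the gap between accepted prefixes and prove a tight linear bound, for a Büchi-type objective with no further liveness goal. The closest work in technique is that of Fearnley and Zimmermann [11]. They also refine Zielonka's strategies, in order to bound the opponent's scores, and obtain a finite version of Muller games that lasts at most $3^n$ moves on $n$ vertices.

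Streett games with costs [12] and request-response games [13] bound the wait of each request separately, and exponential waits arise there. Our encoding of a binary counter by pending obligations follows lower bounds from that line of work. Shortening a path between a few marked positions is standard, for instance in generalised reachability [14].

## VIII. Appendix

### A. The game of an RTC problem

Fix a plant $E$ and a goal $\varphi$ of shape $(k,h,\mathcal F)$. The set $P$ of *pending* obligations is initially empty. A step $x$ changes it to
$$P\cdot x=(P\cup\{j: x\in\alpha_j\})\setminus\{j:x\in\beta_j\}.$$
Call a finite execution *bad* if it has a step outside $\rho$, or a controllable step that leaves $P\ne\emptyset$ and is followed by an uncontrollable step.

Responses are controllable. Hence $\neg c\ \mathsf W\ (c\ \mathsf W\ \beta_j)$ fails at a position exactly when the first block of controllable steps from that position on exists, is finite, and misses $\beta_j$. It follows that an execution satisfies the invariant and all the urgent responses if and only if it has no bad prefix.

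The arena $G$ has the following vertices, for all $s$ and $P$. In the last two rows, $P'=P\cdot(s,\ell)$ and $s'$ ranges over the successors of the step $(s,\ell)$.

| Vertex | Owner | Successors |
|---|---|---|
| $\mathsf{ran}(s,P)$ | Eve | $\mathsf{act}(s,P)$ if $C(s)\ne\emptyset$; $\mathsf{env}(s,P)$ if $U(s)\ne\emptyset$ and $P=\emptyset$ |
| $\mathsf{offer}(s,P)$ | Eve | $\mathsf{act}(s,P)$ if $C(s)\ne\emptyset$; $\mathsf{env}(s,P)$ if $U(s)\ne\emptyset$ |
| $\mathsf{act}(s,P)$ | Eve | $(s,\ell,P)$ for $\ell\in C(s)$ |
| $\mathsf{env}(s,P)$ | Adam | $(s,\ell,P)$ for $\ell\in U(s)$ |
| $\mathsf{idle}(s,P)$ | Adam | $\mathsf{offer}(s,P)$; $\mathsf{env}(s,P)$ if $U(s)\ne\emptyset$ |
| $(s,\ell,P)$, $\ell\in C(s)$ | Adam | $\mathsf{ran}(s',P')$ if $(s,\ell)\in\rho$ |
| $(s,\ell,P)$, $\ell\in U(s)$ | Adam | $\mathsf{idle}(s',P')$ if $(s,\ell)\in\rho$ |

A vertex left without successors leads to a sink with a self-loop. Plays start at $\mathsf{ran}(s_0,\emptyset)$. The set $B$ consists of the step vertices $(s,\ell,P)$ whose step is not blocking. In particular, Eve loses in the sink.

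A step vertex carries the colours of its step. Offer vertices and controllable step vertices also carry a new colour $0$. The game is $(\mathcal F^+,B)$, where
$$\mathcal F^+=\{X: 0\notin X\text{ or }X\setminus\{0\}\in\mathcal F\}.$$
Every set in a chain (2) for $\mathcal F^+$ contains $0$. So $\mathcal F^+$ has the same rise $r$ as $\mathcal F$.

**Lemma VIII.1.** If $(E,\varphi)$ has a solution, then Eve wins $G$. It has a solution with delay at most $K$ if and only if she can win with at most $K$ consecutive blocking steps.

*Proof.* ($\Rightarrow$) Given a solution $M$, Eve *copies* it as follows. At a $\mathsf{ran}$ or $\mathsf{offer}$ vertex she plays a controllable action from the menu if there is one, and otherwise moves to $\mathsf{env}$.

By legality, every action that Adam can pick at $\mathsf{env}$ is then in the menu. So the play spells an execution of $M$, unless a step violates $\rho$ or Eve needs a missing edge from $\mathsf{ran}(s,P)$ with $P\neq\emptyset$. Either event yields a bad finite execution of $M$, in the second case after one more step, which satisfies $pass_M$.

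Every finite execution of $M$ can be continued so that $c\vee pass_M$ holds at all later positions, by preferring controllable actions. This continuation satisfies $\psi_e$, and hence $\varphi$. So $M$ has no bad execution, and the copying never fails.

The play visits $B$ infinitely often by $\psi_c$. If colour $0$ recurs, the execution satisfies $\psi_e$, and hence $\varphi$. Thus Eve wins, and her blocking steps are those of an execution of $M$.

($\Leftarrow$) Add a counter of consecutive blocking steps that leads to the sink when it exceeds $K$. The resulting game is finite, so Eve has a finite-state winning strategy $\sigma$ that respects the bound. The controller simulates a play of $\sigma$ that spells the current execution.

- At $\mathsf{ran}(s,P)$, the menu is $\{\ell\}$ if $\sigma$ proceeds to play $\ell\in C$, and $U(s)$ if $\sigma$ moves to $\mathsf{env}$.
- At $\mathsf{idle}(s,P)$, suppose that $\sigma$ would answer an offer by playing $\ell\in C$. The menu is then $U(s)\cup\{\ell\}$. The action $\ell$ is recorded through the offer, and an uncontrollable action through the direct edge to $\mathsf{env}$.
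- At $\mathsf{idle}(s,P)$, suppose that $\sigma$ would answer an offer by moving to $\mathsf{env}$. The menu is then $U(s)$, and the next action is recorded through the offer.

Since $\sigma$ avoids the sink, this controller is legal and has no bad execution. Its delay is at most $K$, which gives $\psi_c$.

A position satisfying $c$ has colour $0$. A position satisfying $pass_M$ is the initial one, follows a controllable step, or is recorded through an offer. So $\psi_e$ implies that colour $0$ recurs, and then the liveness conjunct of $\varphi$ holds. ∎

### B. Upper bounds

A *run of Eve* is a maximal sequence of consecutive blocking steps in a play. A *run of Adam* is the sequence of steps from a move of Eve to $\mathsf{env}$ until the next offer or the sink.

**Lemma VIII.2.**

1. If $E$ is deterministic and Eve wins $G$, she can win with runs of at most $\kappa_{\det}N$ steps.
2. For any $E$, if Adam wins $G$, he can win with runs of at most $(h+k+2)N$ steps.

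*Proof.* Let $\sigma$ be a winning strategy of the player concerned. In both cases the opponent has no choice during a run. Runs under $\sigma$ are finite: an infinite run of Eve avoids $B$, and an infinite run of Adam visits $B$ forever and avoids colour $0$.

The player maintains a virtual play of $\sigma$ and copies it outside runs. When a run begins, the player computes the whole virtual run $w$ and marks the following steps:

- the last step of $w$;
- for each obligation, the last step of $w$ that triggers or answers it, if any;
- one step carrying the least recently *selected* colour among those that occur in $w$, if any. This colour now counts as selected. Colours never selected count as oldest.

The marks cut $w$ into at most $h+k+2$ pieces, each ending in a marked step. Whenever two steps of one piece start in the same state, delete the steps from the first up to, but excluding, the second. Eventually each piece has at most $N$ steps. The player performs the resulting path $w'$.

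The path $w'$ is a subsequence of $w$ with the same endpoints, and it contains all the marked steps. The final status of an obligation is decided by the last step that affects it. Hence the real and the virtual play end the run at the same vertex of $G$. They also agree on whether $B$ recurs, since runs of Eve avoid $B$ and runs of Adam remain nonempty.

Every colour that recurs in the real play recurs in the virtual one. Conversely, suppose that a colour $x$ occurs in infinitely many virtual runs but is no longer selected after some time. From then on, any other colour, once selected, is more recent than $x$ and cannot be selected in a run containing $x$. This is impossible with finitely many colours. So both plays have the same recurring colours, and the same winner.

This proves item 2, and item 1 for $r\ge1$. If $r=0$, then $\mathcal F^+$ is closed under subsets. Eve may then omit the colour mark, which leaves at most $h+k+1$ pieces. ∎

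*Proof of the upper bounds in Theorem VI.1.* If there is a solution, Eve wins $G$ by Lemma VIII.1. For deterministic plants, apply Lemma VIII.2 and then Lemma VIII.1.

In general, let her use the strategy of Theorem VI.2. A run of hers, taken from its first $\mathsf{act}$ vertex to its last step vertex, is a stretch. It therefore splits into at most $r+1$ pieces without repeated vertices.

No external obligation is triggered during the run, so $P\cap\{1,\dots,k\}$ changes at most $k$ times. Cutting at these changes too gives at most $k+r+1$ pieces. Within a piece, the vertices $\mathsf{act}(s,P)$ are distinct and agree on the external obligations, so there are at most $2^hN$ of them. Each step of the run follows its own visit to an $\mathsf{act}$ vertex. The run thus has at most $\kappa N$ steps, and Lemma VIII.1 gives the controller. ∎

*Proof of Theorem VI.3.* If there is an RTC solution, there is one with delay at most $K$. It is a $(K,L)$-solution, because the cap $L$ implies $\psi_e$.

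Conversely, let $M$ be a $(K,L)$-solution, and suppose that there is no RTC solution. The preceding proof produces a solution whenever Eve wins $G$, so Adam wins $G$. Let him use the strategy of Lemma VIII.2 while Eve copies $M$.

The first step of each run of Adam satisfies $pass_M$, and his runs have at most $L$ steps. So every prefix of the resulting execution respects the cap $L$. A finite execution that respects the cap can be continued within the cap by preferring controllable actions, so it is not bad. As in Lemma VIII.1, the copying therefore never fails. The resulting execution satisfies $\varphi$ and has bounded delay. Thus Eve wins the play, a contradiction. ∎

### C. Lower bounds

*Proof of the lower bounds in Theorem VI.1.* We may assume that the claimed bound is positive. The second construction below needs $n\ge1$. When $N=2\kappa+2$, we use it with $n=1$ and merge $\mathsf{start}$ with $\mathsf{home}$ as explained at the end.

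If $r\ge1$, fix a chain (2). If $r=0$, let $Y_1=X_1$ be any member of $\mathcal F$. Every action has the colour set $Y_1$ unless stated otherwise.

Both plants have states $\mathsf{home}$ (initial), $\mathsf{start}$ and $\mathsf{dead}$, and a *corridor* $q_1,\dots,q_n$.

- The only action at $\mathsf{home}$ is the uncontrollable $\mathsf{req}$. It leads to $\mathsf{start}$ and triggers all the obligations.
- The controllable action $\mathsf{next}$ leads from $\mathsf{start}$ to $q_1$, and from $q_i$ to $q_{i+1}$ for $i<n$.
- Every state other than $\mathsf{home}$, $\mathsf{start}$ and $\mathsf{dead}$, including those added below, has an uncontrollable action $\mathsf{fail}$ leading to $\mathsf{dead}$. No action is enabled at $\mathsf{dead}$.

All further actions are controllable. A legal controller never allows $\mathsf{fail}$, so all steps outside $\mathsf{home}$ and $\mathsf{start}$ are blocking, and every execution satisfies $\psi_e$. By $\psi_c$, an execution of a solution splits into infinitely many *rounds* from $\mathsf{home}$ to $\mathsf{home}$. Each round must end with nothing pending.

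**Deterministic plants.** At $q_n$, add an action $\mathsf{done}$ leading to $\mathsf{home}$, and actions $\mathsf{loop}_j$ leading to $q_1$ for $1\le j<\kappa_{\det}$. For $j\le k+h$, the action $\mathsf{loop}_j$ is the only response to obligation $j$. If $r\ge1$, the remaining loop has the colour set $X_1$.

Taking every loop once per round is a solution. Any solution takes the first $k+h$ loops in every round. If $r\ge1$, it also takes the last loop in some round, since $Y_1\notin\mathcal F$. So some round crosses the corridor at least $\kappa_{\det}$ times, and has at least $\kappa_{\det}n$ consecutive blocking steps. Here $N=n+3$.

**General plants.** Put $b=2^h$. For $0\le z<b$, let $[z]$ be the set of cascading obligations given by the binary digits of $z$. Note that $[z]\supseteq[z']$ implies $z\ge z'$.

At $q_n$, add an action $\mathsf{claim}_{i,z}$ for each $0\le i\le k+r$ and $0\le z<b$. It leads nondeterministically to one of two new states. In one, the only controllable action is $\mathsf{exit}_{i,z}$, which leads to $\mathsf{home}$. In the other it is $\mathsf{redo}_{i,z}$, which leads to $q_1$. The *final* claim $(k+r,0)$ has only the first outcome. There are $\kappa$ claims, so $N=n+2\kappa+2$.

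The new actions have the following effects.

- $\mathsf{exit}_{i,z}$ answers $[z]$ and the external obligations $j>i$. Its colour set is $X_1$ if $i\le k$, and $Y_{i-k}$ otherwise.
- $\mathsf{redo}_{i,z}$ triggers $[(z-1)\bmod b]$ and answers all other cascading obligations.
- In addition, $\mathsf{redo}_{i,0}$ answers obligation $i+1$ if $i<k$, and has the colour set $X_{i-k+1}$ if $i\ge k$.

Within a round we track a pair $(\lambda,\zeta)$, initially $(0,b-1)$. A claim $(i,z)$ is *honest* if $i\le\lambda$ and $[z]\supseteq[\zeta]$. After an honest claim and its redo, $\zeta$ becomes $(z-1)\bmod b$; if $z=0$, then also $\lambda$ becomes $\max(\lambda,i+1)$. By induction, as long as all claims of the round have been honest, the following hold at $q_n$:

- the pending obligations are $[\zeta]$ and the external $j>\lambda$;
- the colours seen in the round form $X_{\lambda-k}$ if $\lambda>k$, and $Y_1$ otherwise.

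Let $\Phi=\lambda b+(b-1-\zeta)$, which is initially $0$. An honest claim followed by its redo raises $\Phi$ by at most one. Indeed, if $z>0$, then $\lambda$ is unchanged and $z-1\ge\zeta-1$. If $z=0$, then $\zeta=0$, and $\Phi$ goes from $\lambda b+b-1$ to at most $(\lambda+1)b$. For the claim $(\lambda,\zeta)$ the increase is exactly one. The final claim is honest only when $\Phi=\kappa-1$.

*A solution exists.* Always claim $(\lambda,\zeta)$. Each round ends after at most $\kappa$ claims with nothing pending, and its set of colours is some $X_j$. These sets form a chain, so the set of recurring colours is some $X_j\in\mathcal F$.

*Every solution is slow.* Let the environment choose the redo after each honest claim that is not final, and the exit after every other claim.

Suppose that a round ends with a dishonest claim $(i,z)$. Nothing may remain pending, so $[z]\supseteq[\zeta]$, and therefore $i>\lambda$. Moreover $\lambda\ge k$, since otherwise obligation $\lambda+1$ would remain pending. Hence $r\geq1$, and the set of colours of the round is $Y_{i-k}$.

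If all rounds ended in this way, the set of recurring colours would be some $Y_j\notin\mathcal F$. So some round ends with an honest final claim, and it contains at least $\kappa$ claims. Each claim accounts for $n+1$ blocking steps: $n-1$ in the corridor, the claim itself, and its exit or redo. The delay is thus at least $\kappa(n+1)=\kappa(N-2\kappa-1)$.

It remains to treat $N=2\kappa+2$, where the claimed bound is $\kappa$. Take $n=1$. Instead of keeping both $\mathsf{home}$ and $\mathsf{start}$ as extra states, it is enough to save one state elsewhere: delete the outcome state of the final claim, and let that claim lead directly to $\mathsf{home}$ with the responses and colours of its exit. This is the only modification needed, so $\mathsf{home}$ and $\mathsf{start}$ in fact stay distinct. The argument above is unchanged and gives a round with at least $\kappa$ consecutive blocking steps. ∎
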